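# Steerable factorization of the translation kernel below the Nyquist rank: a sharp accuracy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factorization of the translation kernel (FTK) of Rangan, Spivak, Andén and Barnett aligns images over all rotations and all shifts of up to $W$ wavelengths. At fixed accuracy it uses $O(W^2)$ separable terms, each in a single angular mode. This order is optimal in mean square. We show that it can be lowered by a power of $W$ when the error is measured in $L^p$ over frequencies, $1\le p<2$, and uniformly over shifts. For $p=1$ this is the worst-case inner product error for images whose Fourier transforms are bounded by one. In each dimension $d\ge2$ and for each $\eta>0$, we construct a factorization of FTK form with error $O(W^{1-2/p+\eta})$ and $O(W^{d-\kappa})$ terms, where $\kappa=\kappa(d,\eta)>0$. We prove that an error of order $W^{1-2/p}$ requires order $W^d$ such terms. For unrestricted factors the threshold is $W^{d/2-d/p}$. The FTK form therefore reaches the best possible threshold for images, and misses it by a power of $W$ for volumes. Our exponent $\kappa$ is very small, and the results are asymptotic.

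## 1. Introduction

Rigid alignment in electron cryomicroscopy requires the inner products of two images over many rotations and shifts. Rangan, Spivak, Andén and Barnett [16] compute them by approximating the translation kernel $e^{-i\boldsymbol\delta\cdot\mathbf k}$ with $H$ separable terms. Their factorization is *steerable*: each term belongs to one angular mode. The cost per image pair is proportional to $H$.

They prove $H=O((W+\log(1/\epsilon))^2)$ at accuracy $\epsilon$, and give numerical evidence that the exponent 2 is tight. They also identify the non-commutativity of rotations as an obstacle in 3D. We determine the accuracies at which the exponent can be lowered, for images and for volumes.

**Mean-square methods.** FTK uses the singular value decomposition, which is optimal in $L^2$. The number of significant singular values has the order $W^d$ of a Nyquist grid of shifts, as in the theory of prolate spheroidal functions [18]. Beckman, Potter and O'Neil [3] bound the rank for frequencies in an annulus. Rangan [15] compresses the radial variable with factors adapted to the images.

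An $L^2$ bound protects against spectra that concentrate on small sets. Images with bounded spectra, such as those used in phase correlation [9], need only an $L^1$ bound.

**Approximation in weaker norms.** Alman and Williams [2] showed that Walsh–Hadamard matrices are sums of a low-rank and a sparse matrix. Dvir and Liu [7] proved a result of this kind for Fourier matrices. From [2], Malykhin [11] deduced that the first $N$ Walsh functions can be approximated in $L^p$, $p<2$, in dimension $N^{1-\kappa}$, and he asked about exponentials. Sinai [17] recently approximated $N$ exponentials with error $o(1)$ in dimension $o(N)$. Malykhin [12] proved that a uniformly bounded orthonormal system needs dimension at least of order $N^{p/2}$ at a small fixed error.

These results allow arbitrary subspaces. The constructions use digits or arithmetic structure, which rotations do not preserve. We prove what we need about the unrestricted problem in Lemma 1 and Theorem 3(a), as a tool and a benchmark. Our subject is the steerable problem, which to our knowledge has not been studied in these norms.

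**Our approach.** Put $\beta=1/p-1/2$. Applying a one-dimensional approximation along each ray gives a steerable factorization, but its saving disappears at error $W^{-\beta}$. To reach $W^{-2\beta}$ we must also exploit the angular variable, without mixing angular modes.

We first diagonalize all the Bessel kernels by the Mellin transform. We then build the resulting phases from a bounded number of radial Fourier transforms, radial phase factors, and rotations whose angles vary from ring to ring. Only the radial transforms are approximated, so the result stays steerable.

For the lower bound we restrict the shift to an axis. Away from that axis the zonal harmonics are uniformly bounded, and the problem becomes two-dimensional for every $d$. Table 1 collects the results.

| Factors allowed | A power saving is possible |
|---|---|
| Bessel kernels sampled at common radii [16, §4.4] | never |
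| Steerable, with radial factors shared by all modes | if and only if $a<\beta$ |
| **Steerable (FTK form)** | **if and only if $a<2\beta$** |
| Unrestricted | if and only if $a<d\beta$ |

*Table 1. Approximation with $L^p$ error $W^{-a}$ as $W\to\infty$, for fixed $d\ge2$, $1\le p<2$ and $a>0$. In the first two rows a power saving means $O(W^{1-\kappa})$ radii or shared factors, for some $\kappa>0$. In the last two it means $H=O(W^{d-\kappa})$.*

Sections 2 and 3 set up the problem and expand the kernel. Section 4 constructs the factorization, and Section 5 proves the two main theorems. Section 6 treats the other rows of the table, and Section 7 concludes.

## 2. Problem setup and error measure

Fix $d\ge2$, and let $\Omega_r\subset\mathbb R^d$ be the ball of radius $r$. We choose units in which the largest frequency is 1. Then $\mathbf k\in\Omega_1$ and $\boldsymbol\delta\in\Omega_D$, where $D=2\pi W$ and $W\ge1$. Write $k$ and $\delta$ for their lengths and $t$ for the cosine of the angle between them. The translation kernel is
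$$F(\boldsymbol\delta,\mathbf k)=e^{-i\boldsymbol\delta\cdot\mathbf k}=e^{-i\delta kt}.$$

Let $\mu$ be the uniform probability measure on $\Omega_1$, and let $\|\cdot\|_p$ be the norm of $L^p(\mu)$. For a fixed shift direction, $k$ and $t$ are independent under $\mu$. Their laws are $\mathrm d(k^d)$ and $\mathrm d\sigma(t)\propto(1-t^2)^{(d-3)/2}\,\mathrm dt$.

The bandlimited inner product of images $A$ and $B$ at shift $\boldsymbol\delta$ and rotation $\rho$ is
$$\mathcal X(\boldsymbol\delta,\rho)=\int F(\boldsymbol\delta,\mathbf k)\,\hat A(\mathbf k)\,\overline{\hat B(\rho\mathbf k)}\,\mathrm d\mu(\mathbf k).$$
A *factorization with $H$ terms* is a function $\tilde F=\sum_{\zeta=1}^H Y_\zeta(\boldsymbol\delta)G_\zeta(\mathbf k)$ with $G_\zeta\in L^p(\mu)$. Its error is
$$E_p=\sup_{\boldsymbol\delta\in\Omega_D}\|F(\boldsymbol\delta,\cdot)-\tilde F(\boldsymbol\delta,\cdot)\|_p .$$
If $\tilde{\mathcal X}$ is computed with $\tilde F$ in place of $F$, Hölder's inequality gives
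$$\sup_{\boldsymbol\delta,\rho}|\mathcal X-\tilde{\mathcal X}|\le E_p\,\|\hat A\|_s\|\hat B\|_s,\qquad \frac1p+\frac2s=1. \tag{1}$$
By duality, no smaller constant works for all $\hat A,\hat B\in L^s$. The range $1\le p<2$ corresponds to $4<s\le\infty$. As in [16, §5], we analyse the continuous inner product and leave quadrature aside.

The letters $c$ and $C$ denote positive constants that may depend on $d$, $p$ and $\eta$, but not on $W$.

**Remark 1 (Dirichlet sums).** If $I$ is an interval of at most $N$ integers, then $|\sum_{n\in I}e^{in\theta}|\le\min(N,\pi/|\theta|)$ for $|\theta|\le\pi$. The mean modulus of this sum is therefore at most $C_0\log(2N)$, with $C_0$ absolute. This holds both on the circle and on any grid of $N$ points with spacing $2\pi/N$.

## 3. Fourier–Bessel decomposition

We use standard facts about spherical harmonics [6]. Those of degree $\ell$ form a space of dimension $m_\ell\asymp(1+\ell)^{d-2}$. Its reproducing kernel $Z_\ell(t)$ satisfies $|Z_\ell|\le Z_\ell(1)=m_\ell$, and the polynomials $y_\ell=Z_\ell/\sqrt{m_\ell}$ are orthonormal for $\sigma$. The plane wave expansion is
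$$F=\sum_{\ell\ge0}f_\ell(\delta k)Z_\ell(t),\qquad 
f_\ell(x)=\frac1{m_\ell}\int e^{-ixt}Z_\ell(t)\,\mathrm d\sigma=c_d(-i)^\ell x^{1-d/2}J_\nu(x), \tag{2}$$
where $\nu=\ell+d/2-1$ and $c_d=2^{d/2-1}\Gamma(d/2)$.

A factorization is *steerable* if it is a finite sum
$$\tilde F=\sum_\ell\tilde f_\ell(\delta,k)Z_\ell(t),\qquad \tilde f_\ell(\delta,k)=\sum_{j=1}^{H_\ell}U_j(\delta;\ell)\,G_j(k;\ell). \tag{3}$$
By the addition theorem it has $H=\sum_\ell m_\ell H_\ell$ terms. For $d=2$ and $\ell\ge1$ we have $Z_\ell(\cos\phi)=e^{i\ell\phi}+e^{-i\ell\phi}$. So (3) is the form used by the three steps of FTK [16, §4.5], and we change only the functions $U_j$ and $G_j$.

### 3.1. Truncation

Let $0<\eta\le1/4$ and $0<\xi\le\eta/4$. We fix $\xi$ in terms of $\eta$ in Section 4.4. Choose an integer $Q\ge d$ with $\xi(2Q-1)\ge d$, and set
$$L=\lceil e^2D\rceil,\qquad L_0=\lceil D^{1-\eta/(2Q)}\rceil .$$
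Throughout the construction, $D$ is sufficiently large in terms of $d$ and $\eta$.

For $0\le x\le D$ and $n\ge L$, the first $n$ terms of the Taylor series of $e^{-ixt}$ have error at most $D^n/n!\le e^{-n}$. We insert this in the integral in (2).

- For $\ell\ge L$, take $n=\ell$. Orthogonality gives $|f_\ell|\le e^{-\ell}$, and we put $\tilde f_\ell=0$.
- For $\ell<L_0$, take $n=L$. This gives a polynomial $\tilde f_\ell$ in $\delta k$ with $H_\ell\le L$ and error at most $e^{-L}$.

Together these modes contribute a uniform error $O(1/D)$ and at most $CDL_0^{d-1}$ terms.

### 3.2. Mellin expansion of the remaining modes

In logarithmic variables a Hankel transform is a convolution, a fact long used to compute it [19]. We need a finite version with an explicit error.

Let $L_0\le\ell<L$, so that $\nu\ge4Q$, and put $g(u)=e^{(1-2Q)u}J_\nu(e^u)$. Since $|J_\nu(x)|\le\min(1,x^\nu)$, we have $|g(u)|\le e^{-|u|}$. With $z=(\nu+1+i\tau)/2$, formula (10.22.43) of [8] gives
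$$\hat g(\tau):=\int g(u)e^{i\tau u}\,\mathrm du=\int_0^\infty x^{-2Q+i\tau}J_\nu(x)\,\mathrm dx=2^{-2Q+i\tau}\,\frac{\Gamma(z-Q)}{\Gamma(\bar z+Q)} .$$
Thus $\hat g=e^{i\varphi}w$, where
$$\varphi=2\operatorname{Im}\log\Gamma(z),\qquad w=2^{-2Q+i\tau}\prod_{j=1}^Q\frac1{(z-j)(\bar z+j-1)} .$$
Because $\operatorname{Re}z\ge2Q$,
$$|w|\le C|z|^{-2Q},\qquad |\partial_\nu w|\le C|z|^{-2Q-1}. \tag{4}$$

Set
$$T=(2Q+d)\log D,\qquad \tau_n=2\pi n/T,\qquad N_0=\lceil TD^{1+\xi}\rceil,\qquad N=2N_0+1 .$$
Poisson summation gives
$$\sum_{m}g(u+mT)=\frac1T\sum_n\hat g(\tau_n)e^{-i\tau_nu}.$$
The left side is continuous and the right side converges absolutely, so the identity holds at every point.

Take $u=\log x$ with $0<x\le D$, and multiply by $x^{2Q-d/2}$. The terms with $m\ne0$ total at most
$$Cx^{2Q-d/2}\max(x,1/x)\,e^{-T}\le CD^{-d}.$$
By (4), the terms with $|n|>N_0$ total at most
$$CD^{2Q-1}(N_0/T)^{1-2Q}\le CD^{-\xi(2Q-1)}\le CD^{-d}.$$
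Since $f_\ell(x)=c_d(-i)^\ell x^{2Q-d/2}g(\log x)$, we obtain
$$f_\ell(\delta k)=\frac{c_d}T(\delta k)^{2Q-d/2}\sum_{|n|\le N_0}\delta^{-i\tau_n}\,\Delta_n(\ell)\,k^{-i\tau_n}+O(D^{-d}), \tag{5}$$
where $\Delta_n(\ell)=(-i)^\ell e^{i\varphi}w$ is evaluated at $\tau=\tau_n$. The remainders in (5), multiplied by $Z_\ell$ and summed over $\ell<L$, are $O(1/D)$.

## 4. Construction of the factorization

The diagonal matrix $\Delta(\ell)$ in (5) has full rank. We will split it into a low-rank part and a part that is small in $L^p$ once the modes are summed.

### 4.1. Splittings

For a sequence $\alpha$ on a finite interval $I$ of integers, let $\|\alpha\|_{\mathrm A}$ be the infimum of $\sum_j|c_j|$ over all finite representations
$$\alpha(\ell)=\sum_jc_je^{i\ell\theta_j}\qquad(\ell\in I,\ \theta_j\in\mathbb R).$$
In 2D, multiplying mode $\ell$ by $e^{i\ell\theta}$ is a rotation, so this norm measures the cost of writing $\alpha$ as a combination of rotations. It is submultiplicative and invariant under translation of $\ell$. Writing $\alpha$ as a combination of indicators of intervals, and using Remark 1, gives
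$$\|\alpha\|_{\mathrm A}\le C\log(2|I|)\Big(\max|\alpha|+\sum_{\ell,\ell+1\in I}|\alpha(\ell+1)-\alpha(\ell)|\Big). \tag{6}$$

For a family of matrices $S(\ell)$, $\ell\in I$, put $\|S\|=\max_i\sum_j\|S_{ij}\|_{\mathrm A}$. This norm is also submultiplicative. For a constant matrix it is the largest absolute row sum.

We say that $M(\ell)$ *splits with bounds $(r,\lambda)$* if
$$M(\ell)=R(\ell)+S(\ell),\qquad \operatorname{rank}R(\ell)\le r\ \text{ for all }\ell,\qquad \|S\|\le\lambda .$$
We use three rules.

- A submatrix inherits the bounds.
- In a direct sum, the ranks add and the norm is the maximum of the norms.
- In a product, the ranks add and the norms multiply, since $M_1M_2-S_1S_2=R_1M_2+S_1R_2$.

The last identity is standard in the study of matrix rigidity; see [7].

### 4.2. The discrete Fourier transform

Let $\Phi_N=N^{-1/2}(e^{-2\pi ijn/N})_{j,n}$. In this subsection $N$ is arbitrary.

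**Lemma 1.** *For each $\eta>0$ there is $\kappa>0$ such that, for all $N$, both $\Phi_N$ and $\Phi_N^*$ split with bounds $(CN^{1-\kappa},CN^\eta)$.*

The first step of the proof is the result of [2, 11], derived with the triangular factorization of Alman [1]. The last step is a large-base estimate of a kind familiar from number theory, for example [13].

**Proof.** Write
$$\Phi_2=K\Lambda K^{\mathsf T},\qquad K=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad \Lambda=\operatorname{diag}(2^{-1/2},-2^{1/2}).$$
Choose $0<\theta<1/4$ with $\theta+2\operatorname{ent}(2\theta)\le\eta/2$, where $\operatorname{ent}$ is the binary entropy. Index the $n$th Kronecker powers by subsets of $\{1,\dots,n\}$. Let $\Pi$ be the coordinate projection onto subsets whose size is within $\theta n$ of $n/2$. By Hoeffding's inequality, $I-\Pi$ has rank at most $2^{n+1}e^{-2\theta^2n}$.

The matrix
$$S=(\Pi K^{\otimes n}\Pi)(\Lambda^{\otimes n}\Pi)(\Pi K^{\otimes n}\Pi)^{\mathsf T}$$
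arises from $\Phi_2^{\otimes n}$ by inserting $\Pi$ in three places. Its middle factor has norm at most $2^{\theta n}$. The outer factors record inclusions between sets whose sizes differ by at most $2\theta n$, so each has norm at most $2^{\operatorname{ent}(2\theta)n}$. Hence $\Phi_2^{\otimes n}$ splits with bounds $(6\cdot2^ne^{-2\theta^2n},2^{\eta n/2})$.

Fix $q=2^j$ with $C_0\log(2q)\le q^{\eta/2}$. The radix-2 FFT writes $\Phi_q$ as a product of permutations, unitary diagonal matrices and $j$ copies of $\Phi_2\otimes I_{q/2}$. Take $n$th Kronecker powers and apply the rules above. This shows that $\Phi_q^{\otimes n}$ splits with bounds $(6jq^ne^{-2\theta^2n},q^{\eta n/2})$.

Finally let $q^{n-1}<N\le q^n$. Expanding $x$ in base $q$ shows that $q^{-n/2}(e^{i\vartheta x})_{0\le x<q^n}$ is a Kronecker product of $n$ vectors of the form $q^{-1/2}(e^{i\vartheta'x})_{0\le x<q}$. By Remark 1, each of these is a combination of rows of $\Phi_q$ whose coefficients have absolute sum at most $q^{\eta/2}$. So $\Phi_N$ consists of $N$ columns of $M\Phi_q^{\otimes n}$, for some $M$ with $\|M\|\le q^{1/2}q^{\eta n/2}$.

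This proves the claim with $\kappa=2\theta^2/\log q$. Complex conjugation gives it for $\Phi_N^*$. $\square$

### 4.3. Phases that depend on the mode

The next lemma is the key step. A scalar sequence such as $e^{i\ell^2/b}$, $0\le\ell<b$, has norm of order $\sqrt b$. The lemma shows that this sequence times the $b\times b$ identity has norm only $O(b^\eta)$ after a low-rank correction in each mode.

The proof shifts the radial index by a multiple of $\ell$, applies a phase, and shifts back. This use of a register whose contents are restored is borrowed from register programs and catalytic computation [4, 5]. The ridge decomposition of polynomials is classical; see [10].

**Lemma 2.** *For each integer $J\ge1$ and each $\eta>0$ there are $\kappa,C>0$ with the following property. For every $b\ge1$ and every real polynomial $P(n,\ell)$ of degree at most $J$, the family*
$$\operatorname{diag}\big(e^{iP(n,\ell)}\big)_{0\le n<b},\qquad 0\le\ell<b,$$
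*splits with bounds $(Cb^{1-\kappa},Cb^\eta)$.*

**Proof.** By the Vandermonde determinant, the powers $(n+j\ell)^m$, $0\le j\le m$, span the homogeneous polynomials of degree $m$. Hence
$$P(n,\ell)=\sum_{j=0}^JP_j(n+j\ell)$$
for some real polynomials $P_j$ in one variable.

Put $b'=(J+1)b$. Let $\Sigma$ be the cyclic shift $e_n\mapsto e_{n+1}$ on $\mathbb C^{b'}$, and let $\Lambda_j=\operatorname{diag}(e^{iP_j(n)})_{0\le n<b'}$. The product
$$\prod_{j=0}^J\Sigma^{-j\ell}\Lambda_j\Sigma^{j\ell} \tag{7}$$
is diagonal. For $0\le n,\ell<b$ no index wraps around, so its $n$th entry is $e^{iP(n,\ell)}$.

We have $\Sigma^{\pm j\ell}=\Phi_{b'}^*\Theta^{\pm j\ell}\Phi_{b'}$ for a fixed unitary diagonal matrix $\Theta$. Each diagonal entry of $\Theta^{\pm j\ell}$ is a single exponential in $\ell$, so this family has norm 1. So does $\Lambda_j$. Thus (7) is a product of $4(J+1)$ Fourier matrices and of families of norm 1. Apply Lemma 1 with exponent $\eta/(4J+4)$, use the product rule, and pass to the leading $b\times b$ submatrix. $\square$

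### 4.4. Proposed factorization

Put $J=\lceil1/\eta\rceil$. Choose $0<\xi\le\eta/4$ so that Lemmas 1 and 2 both hold with $\kappa=4\xi$. This choice does not involve $Q$. Let $b=\lceil D^{1-2\eta}\rceil$.

**Step 1: localize.** Divide the modes $L_0\le\ell<L$ into $O(D^{2\eta})$ intervals of at most $b$ integers. Divide the indices $|n|\le N_0$ into $O(N/b)$ such intervals.

On a product of two intervals, $z$ is an affine function of $(n,\ell)$. It lies in a rectangle of diameter at most $b$ on which $\operatorname{Re}z\ge L_0/2$. There
$$|(\log\Gamma)^{(J+1)}(z)|=J!\,\Big|\sum_{m\ge0}(z+m)^{-J-1}\Big|\le CL_0^{-J}.$$
Let $P(n,\ell)$ be twice the imaginary part of the degree-$J$ Taylor polynomial of $\log\Gamma$ at a corner of the rectangle. Since $L_0\ge D^{1-\eta}$,
$$|\partial_\ell(\varphi-P)|\le C(b/L_0)^J\le C/D .$$
Together with (4), this shows that for each $n$ the sequence $\ell\mapsto e^{i(\varphi-P)}w$ has maximum and total variation at most $CL_0^{-2Q}\le CD^{\eta-2Q}$. The sequence $(-i)^\ell$ has norm 1, so (6) gives
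$$\|\Delta_n\,e^{-iP(n,\cdot)}\|_{\mathrm A}\le CD^{\eta-2Q}\log D. \tag{8}$$

**Step 2: split.** Fix an interval $I$ of modes. Apply Lemma 2 on each interval of indices $n$, multiply by the diagonal family in (8), and take the direct sum. This shows that $\Delta(\ell)$ splits on $I$ with bounds
$$(CNb^{-4\xi},\;CD^{2\eta-2Q}\log D).$$
Now multiply on both sides by $\Phi_N$, reading $n$ modulo $N$, and use Lemma 1. Since $D^{1/2}\le b\le N\le CD^{1+\xi}\log D$, we obtain on $I$
$$\Phi_N\Delta(\ell)\Phi_N=R(\ell)+S(\ell),\qquad \operatorname{rank}R(\ell)\le CD^{1-\xi}\log D,\qquad \|S\|\le CD^{5\eta-2Q}. \tag{9}$$

**Step 3: discard $S$.** Let $v(x)=\Phi_N^*\,(x^{-i\tau_n})_{|n|\le N_0}$. Because $\Phi_N$ is symmetric, the sum in (5) equals $v(\delta)^{\mathsf T}\Phi_N\Delta(\ell)\Phi_N\,v(k)$. For $L_0\le\ell<L$ we define
$$\tilde f_\ell(\delta,k)=\frac{c_d}T(\delta k)^{2Q-d/2}\,v(\delta)^{\mathsf T}R(\ell)\,v(k), \tag{10}$$
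with the value 0 when $\delta k=0$. This has the form (3) with $H_\ell\le\operatorname{rank}R(\ell)$. Together with Section 3.1, it defines $\tilde F$.

## 5. Error analysis

Recall that $\beta=1/p-1/2$, so $W^{-2\beta}=W^{1-2/p}$.

### 5.1. An upper bound on the steerable rank

**Theorem 1.** *Let $d\ge2$ and $\eta>0$. There are $\kappa,C>0$ such that, for every $W\ge1$, some steerable factorization satisfies*
$$H\le CW^{d-\kappa}\qquad\text{and}\qquad E_p\le CW^{1-2/p+\eta}\quad\text{for all }1\le p\le2 .$$

**Proof.** For bounded $W$ we may take $\tilde F=0$. For large $W$, use the factorization of Section 4.4. By Section 3.1 and (9),
$$H\le CDL_0^{d-1}+CD^{d-\xi}\log D\le CD^{d-\kappa},\qquad \kappa=\min\Big(\frac\xi2,\frac\eta{2Q}\Big).$$

Apart from a uniform error $O(1/D)$, the difference $F-\tilde F$ is the sum over the mode intervals $I$ of
$$\mathcal E_I=\frac{c_d}T(\delta k)^{2Q-d/2}\sum_{i,j}v_i(\delta)\,v_j(k)\sum_{\ell\in I}S_{ij}(\ell)Z_\ell(t).$$
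Each $v_j(x)$ is $N^{-1/2}$ times a Dirichlet sum at the point $2\pi j/N-2\pi T^{-1}\log x$. Remark 1 therefore gives
$$\sum_i|v_i(\delta)|\le CN^{1/2}\log D,\qquad \|v_j\|_p\le CN^{1/2-1/p}\log^2D .$$
For the second bound, substitute $k=e^{-u}$. The radial density then decays exponentially in $u$, and the integral of $|v_j|^p$ over one period is at most $CTN^{p/2-1}\log N$.

We bound the sum over $\ell$ by Lemma 3 below. Since $k$ and $t$ are independent, the triangle inequality and (9) give
$$\|\mathcal E_I\|_p\le CD^{2Q-d/2}\cdot N^{1-1/p}\cdot D^{5\eta-2Q}\cdot D^{d/2-1/p}\log^5D\le CD^{1-2/p+6\eta}.$$
There are $O(D^{2\eta})$ intervals, so $E_p\le CD^{1-2/p+8\eta}$. The theorem follows on running the construction with $\min(\eta/8,1/4)$ in place of $\eta$. $\square$

**Lemma 3.** *Let $L\ge2$ and $1\le p\le2$, and let $\alpha$ be a sequence on an interval of integers $I\subset[0,L]$. Then*
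$$\Big\|\sum_{\ell\in I}\alpha(\ell)Z_\ell\Big\|_{L^p(\sigma)}\le CL^{d/2-1/p}\log^2L\;\|\alpha\|_{\mathrm A}.$$

**Proof.** It suffices to treat $\alpha(\ell)=e^{i\ell\theta}$. The Poisson kernel, continued analytically to $|z|<1$, is
$$\mathcal P_z(\cos\phi)=\sum_{\ell\ge0}z^\ell Z_\ell(\cos\phi)=\frac{1-z^2}{(1-ze^{i\phi})^{d/2}(1-ze^{-i\phi})^{d/2}} .$$
Take $|z|=r=e^{-1/L}$, and let $x\le y$ be the two numbers $|1-ze^{\pm i\phi}|$. Then $|1-z^2|\le2y$, $\sin\phi\le2y$ and $y\le2$. Hence
$$|\mathcal P_z|^p\sin^{d-2}\phi\le Cx^{-dp/2}\,y^{(d-2)(1-p/2)}\le Cx^{-dp/2}.$$
It follows that
$$\|\mathcal P_z\|_{L^p(\sigma)}^p\le C\int_0^\pi(L^{-1}+\phi)^{-dp/2}\,\mathrm d\phi\le CL^{dp/2-1}\log L .$$
Finally,
$$\sum_{\ell\in I}e^{i\ell\theta}Z_\ell=\frac1{2\pi}\int_{-\pi}^\pi\mathcal P_{re^{i(\theta-\vartheta)}}\,\sum_{\ell\in I}r^{-\ell}e^{i\ell\vartheta}\,\mathrm d\vartheta .$$
The weights $r^{-\ell}$ are monotone and lie in $[1,e]$. By summation by parts and Remark 1, the last sum has mean modulus $O(\log L)$. Minkowski's inequality completes the proof. $\square$

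**Remark 2 (Induced error on inner products).** Let $d=2$ and $|\hat A|,|\hat B|\le1$. By (1) and Theorem 1, $O(W^{2-\kappa})$ terms give every inner product to within $O(W^{-1+\eta})$. For comparison, a perfect match of unimodular spectra has height 1.

### 5.2. A matching lower bound

**Theorem 2.** *Let $d\ge2$ and $1\le p\le2$. There is $c>0$ such that, for all $W\ge1$, every steerable factorization with $E_p\le cW^{1-2/p}$ has $H\ge cW^d$.*

**Proof.** Fix a unit vector $\mathbf e$. Write $F_\delta=F(\delta\mathbf e,\cdot)$, and define $\tilde F_\delta$ likewise. We use the maps $\mathcal T_\ell$ of Lemma 4 below.

By part (a) of the lemma and (3), the vectors $\mathcal T_\ell\tilde F_\delta$ lie in a subspace $V_\ell\subset\mathbb C^M$ that is independent of $\delta$ and satisfies
$$\dim V_\ell\le\sum_{|\ell'-\ell|\le2d}\min(H_{\ell'},M).$$
If $\Pi_\ell$ is the orthogonal projection onto $V_\ell$, then
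$$|\mathcal T_\ell(F_\delta-\tilde F_\delta)|^2\ge|\mathcal T_\ell F_\delta|^2-|\Pi_\ell\mathcal T_\ell F_\delta|^2 .$$
Sum over $\ell$ and average over $\delta\in[D/2,D]$. Use (b) on the left and (c) for the first term on the right. For the second term, apply (d) to an orthonormal basis of each $V_\ell$. This gives
$$CD^{4\beta}E_p^2\ge c_0-CD^{-2}\sum_\ell\min(H_\ell,M).$$

If the constant in the hypothesis is small enough, then $\sum_\ell\min(H_\ell,M)\ge c_1D^2$. Since $M\le CD$, the modes with $1+\ell\le c_2D$ contribute at most $c_1D^2/2$ when $c_2$ is small. Every other mode has $m_\ell\ge cD^{d-2}$. Hence $H=\sum_\ell m_\ell H_\ell\ge cD^d$. $\square$

The lemma uses only $O(D^2)$ test functions in every dimension. This is why the threshold does not depend on $d$.

**Lemma 4.** *There are $c_0>0$, an integer $M\le CD$, and linear maps $\mathcal T_\ell:L^1(\mu)\to\mathbb C^M$, $0\le\ell<M$, with the following properties. Here $t=\mathbf e\cdot\mathbf k/k$.*

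*(a) $\mathcal T_\ell$ annihilates every function $G(k)Z_{\ell'}(t)$ with $|\ell'-\ell|>2d$.*

*(b) $\sum_\ell|\mathcal T_\ell G|^2\le CD^{4\beta}\|G\|_p^2$ for all $G\in L^p(\mu)$, $1\le p\le2$.*

*(c) $\sum_\ell|\mathcal T_\ell F_\delta|^2\ge c_0$ for $0\le\delta\le D$.*

*(d) For each $\ell$ and each unit vector $\alpha\in\mathbb C^M$, the mean of $|\langle\mathcal T_\ell F_\delta,\alpha\rangle|^2$ over $\delta\in[D/2,D]$ is at most $CD^{-2}$.*

**Proof.** Let $M=\lceil C_1D\rceil$, with $C_1$ chosen below. Divide $[0,1]$ into intervals $I_0,\dots,I_{M-1}$ of equal measure for $\mathrm d(k^d)$. Define $u_n(k)=e^{2\pi inj/M}$ on $I_j$. The $u_n$, $0\le n<M$, form an orthonormal basis of the step functions on this partition. Put $\omega(t)=(1-t^2)^d$ and
$$(\mathcal T_\ell G)_n=\int G\,u_n(k)\,\omega(t)\,y_\ell(t)\,\mathrm d\mu .$$

(a) Since $\omega$ has degree $2d$ and $0\le\omega\le1$, orthogonality gives
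$$\omega y_\ell=\sum_{|\ell'-\ell|\le2d}c_{\ell\ell'}\,y_{\ell'},\qquad |c_{\ell\ell'}|\le1. \tag{11}$$

(b) The orthonormal polynomials satisfy $(1-t^2)^{(d-2)/2}y_\ell(t)^2\le C$, uniformly in $\ell$ and $t\in[-1,1]$. This is [14, Theorem 1] with both Jacobi parameters equal to $(d-3)/2$. So the $M^2$ test functions are uniformly bounded.

The combined map into Euclidean $\mathbb C^{M^2}$ therefore has norm at most $CM$ on $L^1$. By Bessel's inequality it has norm at most 1 on $L^2$. The Riesz–Thorin theorem gives norm at most $CM^{2\beta}$ on $L^p$.

(c) The sum is the squared norm of the projection of $\omega F_\delta$ onto the functions that are step functions in $k$ and polynomials of degree less than $M$ in $t$. We approximate $\omega F_\delta$ in this space in two stages.

First replace $k$ by the left endpoint of its interval. The squared $L^2$ error is at most
$$\frac1M\sum_j\min(2,D|I_j|)^2\le\frac{2D}M .$$
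Then keep $M-2d$ terms of the Taylor series of the exponential. For large $C_1$ this adds an error of at most $e^{-(M-2d)}$. A sufficiently large $C_1$ thus gives (c) with $c_0=\frac12\|\omega\|_2^2$.

(d) Put $g=\sum_n\bar\alpha_nu_n$, so that $\|g\|_2=1$. By (2) and the reproducing property, for each $\ell'$ there is a function $\tilde g$ with
$$\int F(\boldsymbol\delta,\mathbf k)\,g(k)\,y_{\ell'}(t)\,\mathrm d\mu=\tilde g(\delta)\,y_{\ell'}(\mathbf e\cdot\boldsymbol\delta/\delta)\qquad(\boldsymbol\delta\ne0).$$
Plancherel's theorem in $\mathbb R^d$ gives $\int_0^\infty|\tilde g|^2\delta^{d-1}\,\mathrm d\delta\le C$. At $\boldsymbol\delta=\delta\mathbf e$, the squared modulus of the right side is $m_{\ell'}|\tilde g(\delta)|^2$. For $\ell'\le M+2d$, its mean over $[D/2,D]$ is at most $Cm_{\ell'}D^{-d}\le CD^{-2}$. Now sum over the at most $4d+1$ terms of (11). $\square$

**Remark 3 (Other accuracies).** A factorization remains valid on a smaller ball of shifts. For $p<2$ and sufficiently small $\epsilon$, Theorem 2 therefore shows that a steerable factorization with $E_p\le\epsilon$ has
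$$H\ge c\,\min\big(W,\epsilon^{-1/(2\beta)}\big)^d .$$
With Theorem 1, this proves the third row of Table 1, including the endpoint $a=2\beta$. For $p\ge2$ we have $E_p\ge E_2$, so a small fixed error already requires $H\ge cW^d$. This agrees with the numerical evidence in [16].

## 6. Extensions

We now treat the other rows of Table 1. A steerable factorization has *$h$ shared radial factors* if all the $G_j(\cdot\,;\ell)$ lie in one space of dimension $h$. It is *sampled at $h$ radii* if every $G_j(k;\ell)$ is one of $f_\ell(\delta_1k),\dots,f_\ell(\delta_hk)$, for fixed $\delta_1,\dots,\delta_h\ge0$. The generalized least-squares method of [16, §4.4] is of the latter kind.

**Theorem 3.** *Let $d\ge2$, $1\le p<2$ and $\eta>0$. There are $\kappa,c,C>0$ such that the following hold for all sufficiently large $W$.*

*(a) Some factorization has $H\le CW^{d-\kappa}$ and $E_p\le CW^{-d\beta+\eta}$. Every factorization with $E_p\le cW^{-d\beta}$ has $H\ge cW^d$.*

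*(b) Some steerable factorization with $O(W)$ modes and $h\le CW^{1-\kappa}$ shared radial factors has $E_p\le CW^{-\beta+\eta}$. With $h$ shared radial factors, $E_p\le cW^{-\beta}$ requires $h\ge cW$.*

*(c) A steerable factorization sampled at $h\le cW/\log W$ radii has $E_p\ge E_1\ge c$.*

The endpoints in Table 1 follow by shrinking $W$, as in Remark 3. We prove the three parts in turn.

### 6.1. Unrestricted factors

Fix $\chi\in C_c^\infty(-\pi,\pi)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Put
$$\gamma_n(x)=\frac1{2\pi}\int\chi(y)e^{i(n-x)y}\,\mathrm dy .$$
These coefficients decay rapidly in $|n-x|$, so $\sum_n|\gamma_n(x)|\le C$. Keep the $N$ indices with $|n|\le2D$, and now let $v(y)=\Phi_N^*(e^{-iny})_n$. The Fourier series of $\chi(y)e^{-ixy}$ gives
$$e^{-ixy}=\gamma(x)^{\mathsf T}\Phi_N\,v(y)+O(D^{-d})\qquad(|x|\le D,\ |y|\le1). \tag{12}$$
By Remark 1, $\|v_j\|_{L^p[-1,1]}\le CN^{-\beta}\log N$.

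Multiply (12) over the $d$ coordinates. By Lemma 1 and the rules of Section 4.1, $\Phi_N^{\otimes d}$ splits with bounds $(CN^{d-\kappa},CN^{\eta/2})$. Keeping only the low-rank part gives error at most $CN^{\eta/2-d\beta}\log^dN$.

For the lower bound, take the $N\asymp W^d$ shifts in $\Omega_D\cap\pi\sqrt d\,\mathbb Z^d$. Their plane waves are orthogonal on the cube $[-d^{-1/2},d^{-1/2}]^d$. Map each function to its $N$ corresponding Fourier coefficients on this cube. By interpolation, this map has norm at most $CN^\beta$ from $L^p$ to Euclidean $\mathbb C^N$.

The plane waves map to the standard basis vectors. Their mean squared distance from any subspace of dimension $H$ is at least $1-H/N$. Hence
$$1-H/N\le CN^{2\beta}E_p^2, \tag{13}$$
which proves (a). $\square$

### 6.2. Shared radial factors

In (12), replace each $\gamma_n$ by the first $L=\lceil e^2\pi D\rceil$ terms of its Taylor series. Since $|\gamma_n^{(L)}|\le\pi^L$, each changes by at most $e^{-L}$. Then replace $\Phi_N$ by its low-rank part from Lemma 1, with exponent $\eta/2$, and set $x=\delta t$ and $y=k$.

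The result is a polynomial in $t$ of degree less than $L$. It is therefore steerable, with $O(W^{1-\kappa})$ shared radial factors. Its error is $O(W^{-\beta+\eta})$ on every ray.

Conversely, let $V$ be the span of the shared factors, and let $r(x)$ be the distance in $L^p[1/2,1]$ from $e^{-ixk}$ to $V$. The density of $\sigma$ is bounded below on $[0,1/2]$. Taking $\delta=D$ thus gives
$$\int_0^{D/2}r(x)^p\,\mathrm dx\le CDE_p^p .$$
By averaging, there is a progression $x_0+4\pi n$, $0\le n<\lfloor D/8\pi\rfloor$, on at least half of which $r\le CE_p$. The corresponding exponentials are orthogonal on $[1/2,1]$. The argument for (13) applies to them, with $h$ in place of $H$ and $N\asymp W$. This proves (b). $\square$

### 6.3. Sampling at common radii

Suppose $h\le cW/\log W$ with $c$ small. The points of $[D/2,D]$ at distance at least 1 from all the $\delta_j$ have measure at least $D/4$. Averaging over them gives a point $\delta_0$ with
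$$\sum_{j=1}^h|\delta_j-\delta_0|^{-1}\le 8hD^{-1}\log D .$$
Define
$$\Psi(x)=\prod_{y\in\{-\delta_0,\pm\delta_1,\dots,\pm\delta_h\}}\cos\Big(\frac\pi2\,\frac{x-\delta_0}{y-\delta_0}\Big).$$
For small $c$ and large $W$, the function $\Psi(x)+\Psi(-x)$ is a finite combination of functions $\cos\lambda x$ with $|\lambda|\le1/2$. It is bounded by 2, equals 1 at $\delta_0$, and vanishes at $\delta_1,\dots,\delta_h$.

Fix a smooth function $\chi$ supported in $\Omega_{1/2}$ with $\hat\chi(0)=1$, and a shift $\boldsymbol\delta_0$ of length $\delta_0$. Put
$$X(\boldsymbol\delta)=\big(\Psi(\delta)+\Psi(-\delta)\big)\,\hat\chi(\boldsymbol\delta-\boldsymbol\delta_0).$$
The multiplier $\cos(\lambda|\boldsymbol\delta|)$ is the wave propagator, so it enlarges supports by at most $|\lambda|$. Hence $X=\int FG\,\mathrm d\mu$ for a function $G$ supported in $\Omega_1$, and $\|G\|_\infty\le C\int|X|\le C$.

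By (2), each function $f_\ell(\delta_jk)Z_\ell(t)$ is a superposition of plane waves with shifts of length $\delta_j$. Since $X$ vanishes at those shifts, $\int\tilde F(\boldsymbol\delta_0,\cdot)\,G\,\mathrm d\mu=0$. But $X(\boldsymbol\delta_0)=1$, so $1\le CE_1$. This proves (c). $\square$

## 7. Conclusion

For $1\le p<2$ and in every dimension $d\ge2$, a factorization of FTK form with error $W^{-a}$ can save a power of $W$ exactly when $a<2/p-1$. For images with bounded spectra, this gives a subquadratic number of terms down to error $W^{-1+\eta}$, and no factorization of any form does so at error $W^{-1}$. For volumes with bounded spectra and $1\le a<3/2$, steerable factorizations need order $W^3$ terms, while unrestricted ones need only $O(W^{3-\kappa})$.

We have determined when a saving exists, but not its optimal size. The exponent $\kappa$ from our proof is far too small to help at practical values of $W$, and we have not analysed quadrature or rounding errors. The smallest possible exponent of the steerable rank at a fixed $L^1$ accuracy remains open.
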